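# A spectral estimate and a Representer Theorem for Gaussian kernel models of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized empirical error of the best linear combination of $n$ Gaussians with arbitrary centers is estimated from both sides, for every sample in $\mathbb R^d$. Its excess over the unrestricted minimum is shown to be equivalent to the sum of all but the $n$ largest eigenvalues of an explicitly reweighted Gram matrix. The equivalence holds up to an additive error $\varepsilon$ and a change of $n$ by a factor $O(\log^{2d}(e/(\gamma\varepsilon)))$, where $\gamma\le1$ is the regularization parameter. It is also proved that every such combination is reproduced on the sample within $\varepsilon$ times its norm, with no increase of the norm, by $O(n\log^{2d}(e/\varepsilon))$ Gaussians centered at input data. The power $2d$ is optimal. The constants depend only on $d$, and no condition is imposed on the inputs, the centers, or the output weights.

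**Keywords:** supervised learning, model complexity, Gaussian kernel, Representer Theorem, two-sided bounds on rates of approximate optimization

## 1 Introduction

Kernel methods learn from a sample $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,m$, by minimizing the functional
$$\mathcal E_{\gamma,K}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2$$
over the reproducing kernel Hilbert space (RKHS) of a kernel $K$. By the Representer Theorem [11], the minimum point $g^o$ is a network with one unit centered at each input. A cheaper model has only $n$ units, whose centers are trained together with the weights [4, 18].

Kůrková and Sanguineti [12, 13] studied the price of this restriction, that is, the excess $\Delta_n$ of the error of the best $n$-unit network over $\mathcal E_{\gamma,K}(g^o)$. In [12] they bounded it by $u/n+v/\sqrt n$, where $u$ and $v$ involve the norm of the output vector $y$ and the extreme eigenvalues of the Gram matrix $\mathcal K[x]$. These bounds are computed on the sample, although $\Delta_n$ is defined by a nonconvex search over all of $\mathbb R^d$. This suggests a question. *Is the true size of $\Delta_n$, for each individual sample, determined by the eigenvalues of a matrix built from $\mathcal K[x]$, $y$, and $\gamma$?* A companion question is how much the search for centers can gain over choosing them among the inputs.

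The results known to us answer neither question. Bounds for Nyström and sparse Gaussian process approximations [5, 19] depend on the spectrum of the kernel on the whole input distribution. They do not compare with the best network for the given outputs. For the Gaussian kernel, polylogarithmically many units suffice on a fixed bounded domain [1, 3], but their number grows with the diameter of the domain measured in kernel widths. Guarantees for greedy selection [16, 20] compete only with data centers and deteriorate with ill-conditioning. Converse theorems for Gaussian networks [15] restrict the separation of the centers. For estimates without separation on the real line, see [7, 9].

We answer both questions for the Gaussian kernel. Let
$$w=\big(\mathcal K[x](\mathcal K[x]+\gamma m\mathcal I)^{-1}\big)^{1/2}y,\qquad \mathcal W_{ij}=\frac1m\,w_iK(x_i,x_j)w_j .\tag{1.1}$$
Let $\tau_n$ be the sum of all but the $n$ largest eigenvalues of $\mathcal W$, and let $\Delta^x_n\ge\Delta_n$ be the excess when the centers must be inputs. We prove that for every sample and all $\gamma,\varepsilon\in(0,1]$,
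$$\max\{\Delta_N^x,\tau_N\}\le\min\{\Delta_n,\tau_n\}+\varepsilon\,\frac{\|y\|_2^2}{m}\qquad\text{whenever }N\ge C\,n\log^{2d}\frac e{\gamma\varepsilon},\tag{1.2}$$
where $C$ depends only on $d$. So each of the three sequences controls the other two. We extend the comparison between free centers and data centers to Lipschitz loss functions, and we show that the power $2d$ cannot be lowered.

The main obstacle is cancellation. A network of norm one can have arbitrarily large weights, and most of it can lie far from all its centers. We show that it is nevertheless concentrated on at most $2n$ balls, whose radius does not depend on $n$.

Section 2 fixes the notation. Section 3 gives two properties of Gaussian Gram matrices, and Section 4 proves the concentration on $2n$ balls. The main results are in Section 5, and Section 6 discusses their scope. The examples behind the lower bounds are worked out in the Appendix.

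## 2 Tikhonov's regularization with free centers and with data centers

Unless stated otherwise, $K(u,v)=\exp(-\|u-v\|^2)$ on $\mathbb R^d$. Other widths are covered by rescaling the inputs, which affects none of our constants. We write $\mathcal H_K$ for the RKHS and $K_u=K(u,\cdot)$. The letters $C,C_1,C_2,\dots$ denote positive constants depending only on $d$, and $C$ may change from line to line.

Let $X=\{x_1,\dots,x_m\}$, $G_K=\{K_u:u\in\mathbb R^d\}$, and $G_Z=\{K_u:u\in Z\}$ for finite $Z\subset\mathbb R^d$. With $\operatorname{span}_nG$ denoting the linear combinations of at most $n$ elements of $G$,
$$\Delta_n=\inf_{\operatorname{span}_nG_K}\mathcal E_{\gamma,K}-\mathcal E_{\gamma,K}(g^o),\qquad \Delta^x_n=\inf_{\operatorname{span}_nG_X}\mathcal E_{\gamma,K}-\mathcal E_{\gamma,K}(g^o).$$
When the square loss is replaced by a loss $V(f(x_i),y_i)\ge0$, the functional is written $\mathcal E_{V,\gamma,K}$.

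On $\mathbb R^m$ we use the inner product $\langle\xi,\zeta\rangle=\frac1m\sum\xi_i\zeta_i$ and its norm $|\xi|$. The coordinate projection onto an index set $E$ is $P_E$. The sampling operator $Jf=(f(x_i))_i$ satisfies
$$\|J\|\le1,\qquad J^*c=\frac1m\sum_i c_iK_{x_i},\qquad JJ^*=\frac1m\mathcal K[x].$$
The Representer Theorem gives $g^o=J^*(JJ^*+\gamma\mathcal I)^{-1}y$, and hence
$$\mathcal E_{\gamma,K}(g^o)=|y|^2-|w|^2.\tag{2.1}$$

The matrix $\mathcal W$ is the Gram matrix of the vectors $w_iK_{x_i}/\sqrt m$. So by the Eckart–Young theorem,
$$\tau_n=\min_{\Pi}\frac1m\sum_iw_i^2\,\|K_{x_i}-\Pi K_{x_i}\|_K^2,\tag{2.2}$$
where $\Pi$ ranges over the orthogonal projections in $\mathcal H_K$ of rank at most $n$.

For any kernel $K$ and points $u=(u_1,\dots,u_p)$, the operator $\sum_jK_{u_j}\otimes K_{u_j}$ has norm $\lambda_{\max}(\mathcal K[u])$. Thus every Hilbert–Schmidt operator $T$ defined on $\mathcal H_K$ satisfies
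$$\sum_j\|TK_{u_j}\|^2\le\lambda_{\max}(\mathcal K[u])\,\|T\|_{HS}^2.\tag{2.3}$$

## 3 Gram matrices of the Gaussian kernel

For $s>0$, let $\mathcal K_s[u]$ be the Gram matrix of $K^s(u,v)=\exp(-s\|u-v\|^2)$. Bounding row sums gives two facts.

**(G1)** If each cube of a regular partition of $\mathbb R^d$ with side at least $1$ contains at most $p$ of the points, then $\lambda_{\max}(\mathcal K_s[u])\le Cp$ for all $s\ge1/2$.

**(G2)** There is $C_0$ such that, if all mutual distances are at least $C_0/\sqrt s$, then the eigenvalues of $\mathcal K_s[u]$ lie in $[1/2,3/2]$.

General estimates for inverses of positive definite band matrices give a decay length proportional to the square root of the condition number [8]. For regularized Gaussian Gram matrices, the square root of its logarithm suffices. The proof uses the exponential conjugation of Combes and Thomas [6].

**Proposition 3.1** *Let $u_1,\dots,u_p\in\mathbb R^d$, $\Lambda\ge\lambda_{\max}(\mathcal K[u])$, $A=\mathcal K[u]/\Lambda$, $\ell\ge1$, and $t\ge e^{-\ell}$. Let $E,F$ be index sets with $\|u_i-u_j\|\ge C_1\ell^{3/2}$ for all $i\in E$, $j\in F$. Then*
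$$\|P_E(A+t\mathcal I)^{-1}P_F\|\le e^{-\ell}.$$

**Proof.** Let $\beta=(\ell+d+1)^{-1/2}$, let $b\in\mathbb R^d$ have norm $\beta$, and put $M=\operatorname{diag}(e^{b\cdot u_i})$. Then
$$(MAM^{-1})_{ij}=\Lambda^{-1}e^{\beta^2/4}\exp(-\|u_i-u_j-b/2\|^2).$$
The kernel $K^s$ has the spectral density $p_s(\omega)=(4\pi s)^{-d/2}e^{-\|\omega\|^2/(4s)}$. So for real $c$,
$$c^TMAM^{-1}c=\Lambda^{-1}e^{\beta^2/4}\int\cos\frac{\omega\cdot b}2\,\Big|\sum_jc_je^{\mathrm i\omega\cdot u_j}\Big|^2p_1(\omega)\,d\omega .$$
The cosine is nonnegative for $\|\omega\|\le\pi/\beta$. Elsewhere,
$$p_1=2^{d/2}e^{-\|\omega\|^2/8}p_2\le2^{d/2}e^{-1/\beta^2}p_2.$$
Also $\lambda_{\max}(\mathcal K_2[u])\le\Lambda$, since $0\le\mathcal K_2[u]\le\mathcal K[u]$ entrywise. Therefore
$$c^TMAM^{-1}c\ge-e^{1/4}2^{d/2}e^{-\ell-d-1}\|c\|_2^2\ge-\tfrac12e^{-\ell}\|c\|_2^2 .$$
Hence $c^TM(A+t\mathcal I)M^{-1}c\ge\frac12e^{-\ell}\|c\|_2^2$, which implies $\|M(A+t\mathcal I)^{-1}M^{-1}\|\le2e^\ell$.

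For $k\in\mathbb Z^d$, let $P_k$ select the points in $k+[0,1)^d$. For $0\ne j\in\mathbb Z^d$, take $b=\beta j/\|j\|$. As $\beta\sqrt d\le1$, we obtain
$$\|P_{k+j}(A+t\mathcal I)^{-1}P_k\|\le2e^\ell\,\|P_{k+j}M^{-1}\|\,\|MP_k\|\le2e^{\ell+2-\beta\|j\|}.$$
For fixed $j$, these blocks occupy disjoint rows and disjoint columns. So with $R=C_1\ell^{3/2}$,
$$\|P_E(A+t\mathcal I)^{-1}P_F\|\le\sum_{\|j\|\ge R-\sqrt d}2e^{\ell+2-\beta\|j\|}\le C\beta^{-d}e^{\ell-\beta R/2}.$$
Since $\beta^{-2}\le(d+2)\ell$, this is at most $e^{-\ell}$ when $C_1$ is large enough. □

The next proposition combines two standard devices: Taylor expansion of the kernel (see, e.g., [1]) and Auerbach's choice of a basis of maximal volume.

**Proposition 3.2** *Let $\ell\ge1$ and let $Y$ be a finite subset of a cube of side $\sqrt\ell$. Then there is $S\subseteq Y$ with at most $C\ell^d$ elements such that every $u\in Y$ admits coefficients $a_v\in[-1,1]$ with*
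$$\Big\|K_u-\sum_{v\in S}a_vK_v\Big\|_K\le e^{-\ell}.$$

**Proof.** Translate the cube so that its center is $0$. Then $\lambda=2\|u\|^2\le d\ell/2$ for $u\in Y$. We have $K(u,v)=\sum_\alpha\phi_\alpha(u)\phi_\alpha(v)$, where $\alpha$ runs over multi-indices and
$$\phi_\alpha(u)=(2^{|\alpha|}/\alpha!)^{1/2}u^\alpha e^{-\|u\|^2}.$$
For every positive integer $p$,
$$\sum_{|\alpha|\ge p}\phi_\alpha(u)^2=e^{-\lambda}\sum_{j\ge p}\frac{\lambda^j}{j!}\le e^{(e-1)\lambda-p}\le e^{d\ell-p}.$$
The vectors $\psi(u)=(\phi_\alpha(u))_{|\alpha|<p}$, $u\in Y$, span a space of dimension at most $p^d$. Choose among them a basis $\{\psi(v):v\in S\}$ of maximal volume. By Cramer's rule, $\psi(u)=\sum_{v\in S} a_v\psi(v)$ with $|a_v|\le1$. So the norm in the statement is at most $(1+p^d)e^{(d\ell-p)/2}$. Take $p=\lceil C\ell\rceil$ with $C$ large. □

## 4 Localization of hypothesis sets with bounded model complexity

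A factorization of the kernel turns a network into an operator whose Hilbert–Schmidt norm equals the norm of the network. This goes back to Aronszajn's description of products of kernels [2], and for Gaussians such operators are Hankel forms on Fock spaces [10]. We use many factors at once, so that a weak pointwise bound is raised to a high power.

**Proposition 4.1** *Let $K',K''$ be kernels on a set $\Omega$, $k$ a positive integer, $K=K'\cdot(K'')^k$, and $Z\subseteq\Omega$ a set of at most $n$ points. Let $\Pi$ be the orthogonal projection of $\mathcal H_{K''}$ onto the span of $\{K''_z:z\in Z\}$, and let $\rho(v)=\|\Pi K''_v\|^2$. Then for all $u=(u_1,\dots,u_p)\in\Omega^p$ the following hold:*

*(i) $\sum_j\rho(u_j)\le n\,\lambda_{\max}(\mathcal K''[u])$;*

*(ii) every $h=\sum_{z\in Z}a_zK_z$ satisfies $\sum_jh(u_j)^2\le\max_j\rho(u_j)^k\;\lambda_{\max}(\mathcal K'[u])\,\|h\|_K^2$.*

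**Proof.** (i) Apply (2.3) to $\Pi$.

(ii) Define $T:\mathcal H_{K'}\to\mathcal H_{K''}^{\otimes k}$ by $Tf=\sum_za_zf(z)(K''_z)^{\otimes k}$. Then
$$\|T\|_{HS}^2=\sum_{z,z'}a_za_{z'}K'(z,z')K''(z,z')^k=\|h\|_K^2 .$$
Since $K''(z,v)=\langle K''_z,\Pi K''_v\rangle$ for $z\in Z$, we have $h(v)=\langle TK'_v,(\Pi K''_v)^{\otimes k}\rangle$. Hence $h(v)^2\le\rho(v)^k\|TK'_v\|^2$. Sum over $v=u_j$ and apply (2.3). □

We now return to the Gaussian kernel.

**Theorem 4.2** *Let $Z\subset\mathbb R^d$ have at most $n$ points and let $\ell\ge1$. Then there is $U\subset\mathbb R^d$ with at most $2n$ points such that*
$$\sum_jh(u_j)^2\le e^{-2\ell}\,\lambda_{\max}(\mathcal K_{1/2}[u])\,\|h\|_K^2$$
*for all $h\in\operatorname{span}G_Z$ and all points $u_1,\dots,u_p$ at distance at least $C_2\sqrt\ell$ from $U$.*

**Proof.** Apply Proposition 4.1 with $k=\lceil7\ell\rceil$, $K'=K^{1/2}$, and $K''=K^{1/(2k)}$. Suppose that $p$ points have mutual distances at least $C_0\sqrt{2k}$ and that $\rho>3/4$ at each of them. By item (i) and (G2), $3p/4\le3n/2$, so $p\le2n$.

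Let $U$ be a maximal set of this kind. By maximality, $\rho\le3/4$ at every point whose distance from $U$ is at least $C_0\sqrt{2k}$. As $(3/4)^7<e^{-2}$ and $2k\le16\ell$, item (ii) gives the claim with $C_2=4C_0$. □

In general $U$ cannot be replaced by $Z$. When $n$ centers on the line merge at $0$, the networks approximate the function $\phi_{n-1}$ above. It has norm one and a peak of order $n^{-1/4}$ at $\sqrt{(n-1)/2}$.

Given $Z$ and $\ell$, we call a point *near* if its distance from $U$ is less than $C_2\sqrt\ell$. We call it *far* if this distance is at least $C_2\sqrt\ell+C_1\ell^{3/2}$. Proposition 3.1 applies to any set $E$ of far points and any set $F$ of near points.

## 5 Suboptimal solutions with free centers and with data centers

We compare $\Delta_n$, $\Delta_n^x$, and $\tau_n$ through a fourth quantity, which also shows where to put the centers. Let $L=\log(e/(\gamma\varepsilon))$, and take a regular partition of $\mathbb R^d$ into cubes of side $L^{3/2}$, called *blocks*. The *mass* of a block $Q$ is $\mu_Q=\frac1m\sum_{x_i\in Q}w_i^2$. Let $\theta_k$ be the total mass outside the $k$ heaviest blocks.

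**Theorem 5.1** *There are integers $C_3,C_4$, depending only on $d$, with the following property. Let $x\in(\mathbb R^d)^m$, $y\in\mathbb R^m$, $\gamma,\varepsilon\in(0,1]$, and let $n,k$ be positive integers. Then:*

*(i) $\theta_{C_3n}\le\min\{\Delta_n,\tau_n\}+\frac\varepsilon2|y|^2$;*

*(ii) $\max\{\Delta^x_N,\tau_N\}\le\theta_k+\frac\varepsilon2|y|^2$ for all $N\ge C_4kL^{2d}$;*

*(iii) inequality (1.2) holds with $C=C_3C_4$.*

**Proof.** By homogeneity, assume $|y|=1$. Put
$$A=\mathcal K[x]/m,\qquad\delta=\varepsilon/22,\qquad\eta=\gamma\delta^2,\qquad\ell=\log(2/\eta).$$
Then $L\le\ell\le7L$. Following the idea of Löwdin's symmetric orthogonalization [14], define
$$B=\big(\mathcal I+\gamma(A+\eta\mathcal I)^{-1}\big)^{1/2},\qquad D=(A+\eta\mathcal I)^{-1}B^{-1},\qquad\tilde w=B^{-1}y .$$
We have $\|B\|\le1+1/\delta$, $\|D\|\le1/(\gamma\delta)$, and $|w|,|\tilde w|\le1$. The function $t/(t+\gamma)$ is $1/\gamma$-Lipschitz on $[0,\infty)$, so the spectral theorem gives $|w-\tilde w|\le\sqrt{\eta/\gamma}=\delta$. For $\xi\in\mathbb R^m$, let
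$$\Phi(\xi)=|\xi-y|^2+\gamma\langle\xi,(A+\eta\mathcal I)^{-1}\xi\rangle=1-|\tilde w|^2+|B\xi-\tilde w|^2.\tag{5.1}$$

Put $R_\varphi=(A+(\eta+\gamma\sin^2\varphi)\mathcal I)^{-1}$. The identity $\frac2\pi\int_0^{\pi/2}(a+\gamma\sin^2\varphi)^{-1}d\varphi=(a(a+\gamma))^{-1/2}$, valid for $a>0$, yields
$$D=\frac2\pi\int_0^{\pi/2}R_\varphi\,d\varphi,\qquad B=\mathcal I+\frac{2\gamma}\pi\int_0^{\pi/2}\cos^2\varphi\;R_\varphi\,d\varphi .$$
So Proposition 3.1 implies that, when the inputs indexed by $E$ and by $F$ are at distance at least $C_1\ell^{3/2}$,
$$\|P_EBP_F\|\le e^{-\ell},\qquad\|P_EDP_F\|\le e^{-\ell}.\tag{5.2}$$

(i) We first treat $\Delta_n$. It suffices to consider $h\in\operatorname{span}_nG_K$ with $\mathcal E_{\gamma,K}(h)\le\mathcal E_{\gamma,K}(0)=1$. For such $h$, the vector $\xi=Jh$ satisfies $|\xi|\le\|h\|_K\le\gamma^{-1/2}$. The operator $J^*(A+\eta\mathcal I)^{-1}J$ has norm at most $1$, so $\mathcal E_{\gamma,K}(h)\ge\Phi(\xi)$.

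Apply Theorem 4.2 to the centers of $h$. Let $E$ index the far inputs and $F$ the near ones. A Gaussian Gram matrix of at most $m$ points has norm at most $m$, so $|\xi-P_F\xi|\le e^{-\ell}\gamma^{-1/2}$. With (5.2), this gives
$$|P_EB\xi|\le e^{-\ell}\gamma^{-1/2}(2+1/\delta)\le\delta.$$
Hence $|B\xi-\tilde w|\ge|P_Ew|-2\delta$, and so $|B\xi-\tilde w|^2\ge|P_Ew|^2-4\delta$. By (2.1) and (5.1),
$$\mathcal E_{\gamma,K}(h)-\mathcal E_{\gamma,K}(g^o)\ge|w|^2-|\tilde w|^2+|B\xi-\tilde w|^2\ge|P_Ew|^2-6\delta .$$
The inputs that are not far lie in at most $2n$ balls of radius $CL^{3/2}$, hence in at most $C_3n$ blocks. Thus $|P_Ew|^2\ge\theta_{C_3n}$, and $\theta_{C_3n}\le\Delta_n+6\delta$.

For $\tau_n$, let $\Pi$ attain the minimum in (2.2). For each block containing an input, put $p_Q=\max_{x_i\in Q}\|\Pi K_{x_i}\|_K^2\in[0,1]$. Apply (2.3) and (G1) to one maximizing input from each block. This gives $\sum_Qp_Q\le C_3n$, after enlarging $C_3$ if necessary. So $\sum_Qp_Q\mu_Q$ is at most the sum of the $C_3n$ largest masses, and
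$$\tau_n\ge\sum_Q(1-p_Q)\mu_Q\ge\theta_{C_3n}.$$

(ii) Now let $F$ index the inputs in the $k$ heaviest blocks. Put
$$c=DP_F\tilde w,\qquad f=J^*c,\qquad\xi=(A+\eta\mathcal I)c=B^{-1}P_F\tilde w .$$
By (5.1) and (2.1),
$$\Phi(\xi)=1-|P_F\tilde w|^2\le1-|P_Fw|^2+2\delta=\mathcal E_{\gamma,K}(g^o)+\theta_k+2\delta .\tag{5.3}$$
Moreover, $|Jf-\xi|=\eta|c|\le\delta$ and $\|f\|_K^2=\langle c,Ac\rangle\le\langle\xi,(A+\eta\mathcal I)^{-1}\xi\rangle$. Hence $\mathcal E_{\gamma,K}(f)^{1/2}\le\Phi(\xi)^{1/2}+\delta$.

It remains to reduce the number of centers of $f$. Let $E$ index the inputs at distance at least $C_1\ell^{3/2}$ from the $k$ chosen blocks. By (5.2), $\|J^*P_Ec\|_K\le e^{-\ell}\le\delta$.

The remaining inputs lie in at most $Ck\ell^d$ cubes of side $\sqrt\ell$. Apply Proposition 3.2 in each cube. We obtain $S\subseteq X$, with at most $C_4kL^{2d}$ elements, such that $K_{x_i}$ is within $e^{-\ell}$ of $\operatorname{span}G_S$ for all $i\notin E$. So $J^*(c-P_Ec)$ is within $e^{-\ell}|c|\le\delta$ of this span. Thus there is $g\in\operatorname{span}G_S$ with $\|f-g\|_K\le2\delta$.

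The functional $\mathcal E_{\gamma,K}^{1/2}$ is $\sqrt2$-Lipschitz on $\mathcal H_K$, and $\Phi(\xi)\le1$. Therefore
$$\mathcal E_{\gamma,K}(g)\le\big(\Phi(\xi)^{1/2}+4\delta\big)^2\le\Phi(\xi)+9\delta .$$
By (5.3), $\Delta_N^x\le\theta_k+11\delta$. Finally, the projection onto $\operatorname{span}G_S$ in (2.2) gives $\tau_N\le\theta_k+e^{-2\ell}\le\theta_k+\delta$.

(iii) Use (ii) with $k=C_3n$, and then (i). □

In particular, the eigenvalues of $\mathcal W$ give a condition for any polynomial rate that is necessary and sufficient up to logarithms.

**Corollary 5.2** *Let $\gamma\in(0,1]$, $\alpha>0$, and $a\ge1$. Suppose that one of the sequences $\Delta_n$, $\Delta_n^x$, $\tau_n$ is at most $a|y|^2n^{-\alpha}$ for all $n\ge1$. Then for all $N\ge1$, each of $\Delta_N$, $\Delta_N^x$, $\tau_N$ is at most*
$$C(d,\alpha)\,a\,|y|^2\left(\frac{\log^{2d}(eN/\gamma)}N\right)^{\alpha}.$$

**Proof.** Take $\varepsilon=N^{-\alpha}$ and $n=\lfloor N/(C_3C_4L^{2d})\rfloor$, and note that $L\le(1+\alpha)\log(eN/\gamma)$. If $n\ge1$, use (1.2). If $n=0$, the bound holds because all three quantities are at most $|y|^2$. □

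The classical Representer Theorem holds for every loss function, because projection onto $\operatorname{span}G_X$ keeps the values on $X$ and does not increase the norm. The next theorem achieves nearly the same while controlling the number of units.

**Theorem 5.3 (Representer Theorem with bounded complexity)** *Let $X\subset\mathbb R^d$ be finite, let $Z\subset\mathbb R^d$ have at most $n$ points, and let $\varepsilon\in(0,1]$. Then there is $S\subseteq X$ with at most $Cn\log^{2d}(e/\varepsilon)$ elements such that every $h\in\operatorname{span}G_Z$ admits $g\in\operatorname{span}G_S$ with*
$$\|g\|_K\le\|h\|_K,\qquad\max_{u\in X}|g(u)-h(u)|\le\varepsilon\|h\|_K .$$

**Proof.** Let $\ell\ge1$ be chosen later and put $t=e^{-\ell/2}$. Partition $\mathbb R^d$ into cubes of side $\sqrt\ell$, and apply Proposition 3.2 to the part of $X$ in each cube. Let $Y$ be the union of the selected sets. By (G1), there is $\Lambda=C\ell^d\ge1$ that bounds the number of points of $Y$ in each cube and the norms of $\mathcal K[Y]$ and $\mathcal K_{1/2}[Y]$.

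Let $E$ and $F$ be the sets of far and near points of $Y$, and let $S=Y\setminus E$. The set $S$ meets at most $Cn\ell^d$ cubes, so it has at most $Cn\ell^{2d}$ elements.

Assume $\|h\|_K=1$, and let $\xi=(h(v))_{v\in Y}$, so that $\|\xi\|_2\le\sqrt\Lambda$. Put
$$c=(\mathcal K[Y]+t\Lambda\mathcal I)^{-1}\xi,\qquad f=\sum_{v\in Y}c_vK_v.$$
Then $f$ minimizes $\sum_{v\in Y}(f(v)-h(v))^2+t\Lambda\|f\|_K^2$ over $\mathcal H_K$. Comparison with $h$ gives $\|f\|_K\le1$ and $\sum_{v\in Y}(f(v)-h(v))^2\le t\Lambda$. By Proposition 3.2 and the Cauchy–Schwarz inequality,
$$|f(u)-h(u)|\le\Lambda\sqrt t+2t^2\qquad\text{for all }u\in X.$$

Theorem 4.2 gives $\|\xi-P_F\xi\|_2\le t^2\sqrt\Lambda$. Together with Proposition 3.1, this yields
$$\|P_Ec\|_2\le\Lambda^{-1}\big(t^2\sqrt\Lambda+t^{-1}t^2\sqrt\Lambda\big)\le2t/\sqrt\Lambda .$$
So $f_S=\sum_{v\in S}c_vK_v$ satisfies $\|f-f_S\|_K\le2t$. For $g=f_S/(1+2t)$, we get $\|g\|_K\le1$ and $\|g-f\|_K\le4t$. Hence $|g-h|\le7\Lambda e^{-\ell/4}$ on $X$. This is at most $\varepsilon$ for $\ell=C\log(e/\varepsilon)$ with $C$ large. □

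**Corollary 5.4** *Let $\gamma,\varepsilon\in(0,1]$. Let $V\ge0$ be a loss function, not necessarily convex, such that $V(\cdot,y_i)$ is $1$-Lipschitz and $V(0,y_i)\le1$ for all $i$. Then for $N\ge Cn\log^{2d}(e/(\gamma\varepsilon))$,*
$$\inf_{\operatorname{span}_NG_X}\mathcal E_{V,\gamma,K}\le\inf_{\operatorname{span}_nG_K}\mathcal E_{V,\gamma,K}+\varepsilon.\tag{5.4}$$

**Proof.** Since $\mathcal E_{V,\gamma,K}(0)\le1$, the infimum on the right can be restricted to $\|h\|_K\le\gamma^{-1/2}$. Apply Theorem 5.3 with $\varepsilon\sqrt\gamma$ in place of $\varepsilon$. □

A single Gaussian exceeds $\varepsilon$ only on a ball of radius $\sqrt{\log(1/\varepsilon)}$. So Proposition 3.2 might suggest that the right power of the logarithm is $d$. In fact it is $2d$, already for $n=1$.

**Theorem 5.5** *There are $c_0,\varepsilon_0>0$, depending only on $d$, with the following property. For all $\varepsilon\le\varepsilon_0$ and $1\le n\le\varepsilon^{-1/4}$, there are inputs $x$ and a network $h\in\operatorname{span}_nG_K$ such that, whenever $N\le c_0n\log^{2d}(1/\varepsilon)$:*

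*(i) every $g\in\operatorname{span}_NG_X$ satisfies $\max_X|g-h|>\varepsilon\|h\|_K$;*

*(ii) for $\gamma=\varepsilon$ and suitable outputs, $\Delta_N^x>\Delta_n+\varepsilon|y|^2$;*

*(iii) for the absolute value loss and suitable outputs in $[-1,1]$, (5.4) fails for every $\gamma\in(0,1]$.*

**Proof.** Use Proposition 7.1 with $q=\lfloor\log(1/\varepsilon)/(44d)\rfloor$. For small $c_0$ and $\varepsilon_0$, we have $q\ge1$ and $N\le m/2$. So $|Jg-Jh|\ge\varepsilon^{1/8}$ for all $g\in\operatorname{span}_NG_X$, while $\|h\|_K^2\le2\varepsilon^{-1/4}$.

(i) We have $\varepsilon\|h\|_K\le\sqrt2\,\varepsilon^{7/8}<\varepsilon^{1/8}$.

(ii) For $y=Jh$, we have $\mathcal E_{\gamma,K}(h)+\varepsilon|y|^2\le4\varepsilon^{3/4}<\varepsilon^{1/4}\le\mathcal E_{\gamma,K}(g)$.

(iii) For $y=\varepsilon^{5/8}Jh$, we have $\mathcal E_{V,\gamma,K}(\varepsilon^{5/8}h)\le2\varepsilon$. On the other hand,
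$$\mathcal E_{V,\gamma,K}(g)\ge m^{-1/2}|Jg-y|\ge\varepsilon^{7/8}(2q^2)^{-d/2}>3\varepsilon. \qquad\square$$

## 6 Discussion

For the Gaussian kernel, the rate of approximate optimization bounded in [12] can be read from the spectrum of one $m\times m$ matrix, up to logarithmic factors. This holds for each sample and does not involve the smallest eigenvalue of the Gram matrix. Training the centers saves at most a polylogarithmic factor in the number of units, even when the nonconvex problem is solved globally. On some samples it saves that whole factor.

The results are most informative when the sample extends over many kernel widths, as happens when the width decreases with the sample size. They are structural statements: evaluating $w$ from (1.1) is not cheaper than solving for $g^o$ directly.

Both the restriction on the kernel and the dependence on $d$ are needed. The Appendix shows that one free center can be worth a power of $1/\varepsilon$ data centers, either for the kernel $\exp(-\|u-v\|)$ in the plane or for the Gaussian kernel in high dimension.

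We have proved that the power $2d$ is optimal in Theorem 5.3, in Corollary 5.4 for each fixed $\gamma$, and in (1.2) when $\gamma=\varepsilon$. We have not determined the best power for the square loss with $\gamma$ fixed, nor for the comparison of $\tau_n$ with $\Delta_n$ alone.

## 7 Appendix

Let $K$ be any kernel with invertible $\mathcal K[x]$, let $h\in\mathcal H_K$, and put $c^*=\mathcal K[x]^{-1}Jh$. Suppose that $g=\sum c_iK_{x_i}$ has at most $m/2$ nonzero coefficients. Since $Jg-Jh=\mathcal K[x](c-c^*)$, we get
$$|Jg-Jh|\ge2^{-1/2}\lambda_{\min}(\mathcal K[x])\min_i|c_i^*|.\tag{7.1}$$

The next proof uses the known reduction of Gaussian interpolation at equally spaced nodes to polynomial interpolation (see [17]).

**Proposition 7.1** *Let $K$ be the Gaussian kernel and let $n,q$ be positive integers. Then there are $m=n(2q^2)^d$ inputs and $h\in\operatorname{span}_nG_K$, with $\|h\|_K^2\le2n$, such that $|Jg-Jh|^2\ge e^{-11dq}$ for all $g\in\operatorname{span}_{m/2}G_X$.*

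**Proof.** First let $n=d=1$ and $h=K_0$. Put $t=1/q$ and take the inputs $x_j=j\sqrt t$, where $j\in\mathbb Z+\frac12$ and $|j|<q^2$.

The Gram matrix is a Toeplitz matrix. By Poisson summation, its symbol at $\omega\in[-\pi,\pi]$ is $\sqrt{\pi q}\sum_{r\in\mathbb Z}e^{-q(\omega+2\pi r)^2/4}$. Hence $\lambda_{\min}\ge\sqrt\pi\,e^{-\pi^2q/4}$.

The functions $K_{x_j}$ span the same space as the functions $e^{-u^2+2j\sqrt t\,u}$. This space contains
$$\chi_k(u)=e^{tk^2-u^2}\prod_{j\ne k}\frac{\sinh(\sqrt t\,u-tj)}{\sinh(t(k-j))},$$
which equals $1$ at $x_k$ and $0$ at the other inputs. So $\chi_k=\sum_j(\mathcal K[x]^{-1})_{kj}K_{x_j}$, and $c_k^*=\chi_k(0)$.

We use $\sinh a=\frac12e^a(1-e^{-2a})$, $\sum_j|j|=q^4$, and $\sum_j|k-j|=q^4+k^2-\frac14$. These give
$$|c_k^*|=e^{t(1/4-|k|)}\prod_{j\ne k}\frac{1-e^{-2t|j|}}{1-e^{-2t|k-j|}}\ge e^{-q}\prod_{j\in\mathbb Z+1/2}(1-e^{-2t|j|}).$$
The logarithm of the last product is $-\sum_{r\ge1}1/(r\sinh(tr))\ge-\pi^2q/6$. Therefore $\lambda_{\min}\min_k|c_k^*|\ge\sqrt\pi\,e^{-5.2q}$.

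For general $d$, take the product grid and $h=K_0$. The Gram matrix and $c^*$ are then Kronecker powers of the univariate ones. So the square of the right-hand side of (7.1) is at least $\frac12\pi^de^{-10.4dq}>e^{-11dq}$.

For general $n$, translate this grid by vectors $b_1,\dots,b_n$ and let $h=\sum_jK_{b_j}$. Let the mutual distances of the $b_j$ tend to infinity. Then $\|h\|_K^2\to n$, the Gram matrix tends to $n$ diagonal copies of the previous one, and $Jh$ tends to $n$ copies of the previous vector. By continuity, the strict inequality persists for large distances. □

*The kernel $\exp(-\|u-v\|)$.* Take $m\ge2$ equally spaced inputs on the unit circle in $\mathbb R^2$, and let $h=K_0$. By symmetry all $c_i^*$ are equal, so they are at least $1/(em)$. We have
$$e^{-r}=\frac1{2\sqrt\pi}\int_0^\infty e^{-sr^2}e^{-1/(4s)}s^{-3/2}\,ds.$$
Applying (G2) for $s\ge Cm^2$ gives $\lambda_{\min}\ge1/(Cm)$. By (7.1), half of the inputs leave an error of at least $1/(Cm^2)$. So accuracy $\varepsilon$ can require a number of data centers of order at least $\varepsilon^{-1/2}$.

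*The Gaussian kernel in high dimension.* Let $\varepsilon\le1/4$, $m=d$, and $h=K_0$. Take $x_i=re_i$, where $e_i$ are the coordinate vectors and $e^{-r^2}=2\varepsilon$. Suppose that $g=\sum c_iK_{x_i}$ uses $N<d$ inputs and satisfies both inequalities of Theorem 5.3. At an unused input, $g=4\varepsilon^2\sum c_i\ge\varepsilon$. Hence
$$1\ge\|g\|_K^2\ge(1-4\varepsilon^2)\sum c_i^2\ge\frac3{64\,\varepsilon^2N}.$$
So at least $\min\{d,\,3/(64\varepsilon^2)\}$ data centers are needed.
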